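# Exact adaptive constants for heteroscedastic regression at a point under a moment condition on the noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a regression function at a point, with absolute error loss, over weak Hölder classes of unknown radius and unknown smoothness $\beta>1$. The noise is a martingale difference sequence, not necessarily identically distributed, with a bounded conditional moment of order $p\in\,]1,2]$, multiplied by an unknown scale function. Only $p$ and upper bounds for the smoothness and the scale are known. We find the exact asymptotic constant of the adaptive risk and construct an estimator attaining it. Optimality holds among all estimators which, at the zero function, reach the rate of the smoothest class up to a factor $n^{o(1)}$. The constant depends on both the local noise level and its prior bound. For $p=2$ it has a closed form, and it exceeds the Gaussian constant whenever these two levels differ and the smoothness is not maximal. Under a bounded moment of order greater than two, the Gaussian constant is attained with no knowledge of the scale.

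*MSC:* primary 62G08; secondary 62G20, 62G35

*Keywords:* Adaptive estimation; Exact constant; Heavy tails; Heteroscedastic regression; Self-normalization

## 1 Introduction

Pointwise estimation of a smooth function is well understood when the noise is Gaussian. Lepski [17] showed that ignorance of the smoothness costs a logarithmic factor in the rate. In white noise of known level, the exact constant in front of the adaptive rate is found in [18] for Hölder classes of order at most two, and in [16] for general scales of classes and linear functionals. The corresponding result for densities is in [6].

We consider the observations

$$y_k=S(x_k)+g(x_k,S)\,\xi_k,\qquad x_k=k/n,\quad k=1,\dots,n, \tag{1}$$

where the scale $g\le g^\star$ is unknown, and we estimate $S(z_0)$ for a fixed $z_0\in\,]0,1[$. The function $S$ lies in a weak Hölder class of order $\beta$ and radius $\delta$. These classes are used in [13] and [5] with known $\beta$. Brua [4] treats unknown $\beta\in[\beta_\star,\beta^\star]\subset\,]1,2[$ and independent standard Gaussian $\xi_k$. He proves that the risk of a Lepski-type estimator, multiplied by $(n/\ln n)^{\beta/(2\beta+1)}$, is asymptotically bounded by an explicit constant, which is not sharp.

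For other noises, adaptive rates are obtained in [10] for sub-Gaussian martingale differences with an observed scale bound, and in [9] for symmetric errors. The estimator of [21] adapts to the score function of the errors. Under moment conditions alone, optimal constants are known for estimating a mean (see [7], [19]), and the limits imposed there by an unknown variance are studied in [12] and [15]. We know of no exact constant for adaptation to smoothness under such conditions.

Here we find this constant when $(\xi_k)$ is any martingale difference sequence with $\mathbb E(|\xi_k|^p\mid\mathcal F_{k-1})\le1$, where $p\in\,]1,2]$, $\beta^\star$ and $g^\star$ are known. Let $\gamma$ be the unknown noise level near $z_0$. The noise enters the constant through a single number $\sigma$, which equals $\sqrt2\,\gamma$ in the Gaussian model. Under a variance bound alone it becomes

$$\sigma^2=\frac{(g^{\star2}-\gamma^2)^2}{g^{\star2}-\gamma^2-2\gamma^2\ln(g^\star/\gamma)}, \tag{2}$$

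read as $2\gamma^2$ when $\gamma=g^\star$. For $p<2$ the rate changes too, and $\sigma$ is given by the concave majorant of an explicit function. If $p=2$ and the noise happens to be Gaussian, the same estimator improves (2) to $g^{\star2}+\gamma^2$. No estimator that keeps the adaptive rate over the whole finite variance family does better. Finally, if a moment of order greater than two is known to be bounded, a variant which does not use $g^\star$ attains $\sigma^2=2\gamma^2$. This last case includes the Gaussian noise of [4], and its constant is of the type found in [18]. The first cases are the main contribution.

Several ideas are borrowed. The estimator is a version of Lepski's method, close to the interval rule of [14]. Its kernel varies with the bandwidth as in [18] and [16], and for $p=2$ it is of Sacks–Ylvisaker type [20]. The thresholds use the logarithmic influence function of [7], extended to $p<2$ in [8]. Lemma A.3 extends elementary inequalities of [11] and [2]. The lower bound combines the two-point argument of [17] and [3] with laws having rare large atoms, as in [7] and [12].

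Section 2 defines the classes, the risk and the constant. The estimator and its upper bound are in Section 3. Section 4 contains the matching lower bound and the comparison with [4]. Four auxiliary lemmas are proved in Appendix A.

## 2 Statement of the problem

Fix $p\in\,]1,2]$, $q=p/(p-1)$, $1<\beta_\star<\beta^\star<\infty$, $0<g_\star\le g^\star<\infty$ and $M>0$. For $\beta\in[\beta_\star,\beta^\star]$ and $\delta>0$, the weak Hölder class $\mathcal U(\beta,\delta)$ consists of the functions $S\in C^1[0,1]$ with $\sup|S'|\le M$ and

$$\Big|\int_{-1}^1\big(S(z_0+hu)-S(z_0)\big)\,du\Big|\le\delta h^\beta\qquad\text{for all }0<h\le\min(z_0,1-z_0). \tag{3}$$

We put $L=\delta(\beta+1)/2$. Condition (3) holds as soon as $|S(x)-S(z_0)-S'(z_0)(x-z_0)|\le L|x-z_0|^\beta$. In [4] one takes $M=1/\delta$ and also requires $S'$ to be Hölder with an unspecified constant. That requirement changes none of our results, because our lower bounds use $C^\infty$ functions.

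Let $\eta=1/\ln n$. For $\gamma\in[g_\star,g^\star]$, let $\mathcal G_n(\gamma)$ be the set of scales with $0<g\le g^\star$ everywhere and $g(x,S)\le\gamma$ for $|x-z_0|\le\eta$. No regularity in $x$ or in $S$ is assumed.

Write $\mathcal F_k$ for the $\sigma$-field generated by $\xi_1,\dots,\xi_k$. We denote by $\mathcal P_p$ the family of all laws of $(\xi_k)_{k\ge1}$ such that

$$\mathbb E(\xi_k\mid\mathcal F_{k-1})=0,\qquad \mathbb E(|\xi_k|^p\mid\mathcal F_{k-1})\le1\qquad\text{for all }k.$$

A subfamily of $\mathcal P_2$ is called *light* if it contains the law of independent standard Gaussian variables and if, for some $\nu\in\,]0,1]$, the moments $\mathbb E(|\xi_k|^{2+\nu}\mid\mathcal F_{k-1})$ are bounded by one constant over the subfamily. The Gaussian law alone forms a light family.

For a family $\mathcal Q$ of noise laws, the risk of an estimator $\tilde S$ is

$$R_n(\tilde S;\beta,\delta,\gamma,\mathcal Q)=\sup_{S\in\mathcal U(\beta,\delta)}\ \sup_{g\in\mathcal G_n(\gamma)}\ \sup_{P\in\mathcal Q}\ \mathbb E_{S,g,P}|\tilde S-S(z_0)|.$$

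The normalization is

$$N(\beta)=\Big(\frac n{\ln n}\Big)^{r(\beta)},\qquad r(\beta)=\frac{\beta}{q\beta+1},\qquad r^\star=r(\beta^\star).$$

To describe the constant, put for $s\ge0$

$$D(s)=s\ln s-s+1,\qquad \varphi_p(s)=\frac{|1-s|^p}{D(s)^{p-1}},$$

both extended by continuity. Let $\Phi_p$ be the least concave majorant of $\varphi_p$ on $[0,\infty[$. By Lemma A.2 it is finite, and $\Phi_2=\varphi_2$.

We distinguish the family $\mathcal P$ known to contain the noise law from the family $\mathcal Q\subset\mathcal P$ over which the risk is evaluated. Three cases are treated, each with its effective scale $\sigma=\sigma(\gamma)$.

| Case | $p$ | $\mathcal P$ | $\mathcal Q$ | Effective scale |
|---|---|---|---|---|
| (a) | $1<p\le2$ | $\mathcal P_p$ | $\mathcal P_p$ | $\sigma^p=g^{\star p}\,\Phi_p(\gamma^p/g^{\star p})$ |
| (b) | $2$ | $\mathcal P_2$ | light | $\sigma^2=g^{\star2}+\gamma^2$ |
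| (c) | $2$ | light | $\mathcal P$ | $\sigma^2=2\gamma^2$ |

For $p=2$, case (a) gives (2). The three values then agree if $\gamma=g^\star$, and otherwise decrease strictly from (a) to (c), by Lemma A.2.

With $J(\beta)=\int_{-1}^1(1-|u|^\beta)^q\,du$, the exact constant will be

$$A=A(\beta,\delta,\gamma)=\left(\frac{(r^\star-r(\beta))\,L^{1/\beta}\,\sigma(\gamma)^q}{J(\beta)}\right)^{r(\beta)}. \tag{4}$$

It is continuous in $(\beta,\delta,\gamma)$. For $\beta<\beta^\star$, the number $\kappa_0=(A/L)^{1/\beta}$ satisfies

$$L\kappa_0^\beta=A,\qquad \kappa_0\,J(\beta)\,(A/\sigma)^q=r^\star-r(\beta). \tag{5}$$

## 3 Upper bound

Define the bandwidths

$$h_j=n^{-1/(q\beta^\star+1)}e^{-\sqrt j},\qquad j=0,\dots,m,$$

where $m$ is the largest integer with $h_m\ge n^{-1/(q+1)}$. Thus $m\le\ln^2n$. Define $\alpha_j\in[1,\beta^\star]$ by $h_j=n^{-1/(q\alpha_j+1)}$. With the kernels $K_\alpha(u)=(1-|u|^\alpha)_+^{q-1}$, of integral $I(\alpha)$, set

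$$w_{jk}=\frac{K_{\alpha_j}((x_k-z_0)/h_j)}{\sum_{l}K_{\alpha_j}((x_l-z_0)/h_j)},\qquad S^*_j=\sum_kw_{jk}y_k,\qquad V_j=\Big(\sum_kw_{jk}^p\Big)^{1/p}.$$

We take $n$ large, so that in particular $h_0\le\eta$ and $2\eta<\min(z_0,1-z_0)$.

The thresholds are computed from the residuals $e_k=y_k-\bar y$, where $\bar y$ is the average of the $y_k$ with $z_0-2\eta\le x_k<z_0-\eta$. Let $c_p=p^{-1}q^{1-p}$, so that $c_2=1/4$. For $a>1$ put

$$\chi_a(x)=\max\big\{0,\ x-\ln(1+x+ac_p|x|^p),\ -x-\ln(1-x+ac_p|x|^p)\big\}.$$

This function is well defined by Lemma A.3, and it is nonincreasing in $a$. For $j\ge1$ let

$$t_j=\frac{\sqrt j}q+7\ln(j+1),\qquad \Gamma_j=\Big\{\frac l{j+1}:\ l=1,\dots,(j+1)^2\Big\}.$$

We use a finite list $\mathcal X_j$ of pairs $(\chi,\tau)$, each made of a function and a number.

- In cases (a) and (b), $\mathcal X_j$ consists of the pairs $\big(\chi_a,\ ac_p(g^\star+\sqrt\eta)^p\big)$ with $a\in1+\Gamma_j$.
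- In case (c), $\mathcal X_j$ consists of the single pair $(x\mapsto x^2/2,\ \eta)$.

Set $\lambda_0=0$ and, for $j\ge1$,

$$\lambda_j=\min\ \frac1\Lambda\Big(t_j+\tau\Lambda^pV_j^p+\sum_k\chi(\Lambda w_{jk}e_k)\Big), \tag{6}$$

where the minimum is over $(\chi,\tau)\in\mathcal X_j$ and $\Lambda=v\,t_j^{1/p}/V_j$ with $v\in\Gamma_j$.

Finally let $T_0=S^*_0$, and let $T_j$ be the point of $[S^*_j-\lambda_j,\,S^*_j+\lambda_j]$ nearest to $T_{j-1}$. The estimator is $\hat S_n=T_m$. In cases (a) and (b) it depends only on $p$, $\beta^\star$ and $g^\star$, and for $p=2$ it is the same in both. In case (c) it depends only on $\beta^\star$.

**Theorem 3.1** *Let $0<\delta_\star\le\delta^\star<\infty$. In each of the cases (a), (b), (c),*

$$\limsup_{n\to\infty}\ \sup_{\beta,\delta,\gamma}\Big(N(\beta)\,R_n(\hat S_n;\beta,\delta,\gamma,\mathcal Q)-A(\beta,\delta,\gamma)\Big)\le0, \tag{7}$$

*where the supremum is over $[\beta_\star,\beta^\star]\times[\delta_\star,\delta^\star]\times[g_\star,g^\star]$. On the smoothest class no logarithm is lost:*

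$$R_n(\hat S_n;\beta^\star,\delta^\star,g^\star,\mathcal P)=O(n^{-r^\star}). \tag{8}$$

PROOF: The letter $C$ denotes constants independent of $n,j,k,\beta,\delta,\gamma,S,g$ and $P$. Put $\varepsilon_k=g(x_k,S)\xi_k$ and decompose $S_j^*-S(z_0)=B_j+\zeta_j$, where

$$B_j=\sum_kw_{jk}\big(S(x_k)-S(z_0)\big),\qquad \zeta_j=\sum_kw_{jk}\varepsilon_k.$$

*Step 1: an oracle inequality.* Let $P\in\mathcal P$. Let $k_0$ be the last index entering $\bar y$, and let $\Omega$ be the event that the average of the $\varepsilon_k$ entering $\bar y$ lies in $[-\eta,\eta]$. Both $\bar y$ and $\Omega$ are $\mathcal F_{k_0}$-measurable, and $w_{jk}=0$ for $k\le k_0$. We show that for $n$ large and every $i\le m$,

$$\mathbb E|\hat S_n-S(z_0)|\le\max_{j\ge i}|B_j|+2g^\star V_i+\mathbb E\,\lambda_i\mathbb I_\Omega+Cn^{-r^\star}. \tag{9}$$

The von Bahr–Esseen inequality [1] states that $\mathbb E|\sum X_k|^p\le2\sum\mathbb E|X_k|^p$ for martingale differences $X_k$ and $1\le p\le2$. It gives

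$$\mathbb E(|\zeta_j|\mid\mathcal F_{k_0})\le2g^\star V_j,\qquad \mathbb P(\Omega^c)\le C\eta^{-p}(n\eta)^{1-p}\le Cn^{-r^\star}, \tag{10}$$

the last bound because $p-1>1/q>r^\star$.

Each $T_j$ lies between $T_{j-1}$ and $S_j^*$, so $|\hat S_n-S(z_0)|\le Mh_0+\sum_j|\zeta_j|$. By Lemma A.1, $\sum_jV_j\le C(m+1)n^{-1/(q+1)}\le C$. Hence (10) shows that $\Omega^c$ contributes at most $Cn^{-r^\star}$ to the risk.

If $x'$ is the point of a closed interval $H$ nearest to $x$, then $|x'-z|\le\max\{|x-z|,\operatorname{dist}(z,H)\}$ for every real $z$. Apply this with $z=S(z_0)$ at the steps $i+1,\dots,m$, and use $|T_i-S_i^*|\le\lambda_i$. We get

$$|\hat S_n-S(z_0)|\le\max_{j\ge i}|B_j|+|\zeta_i|+\lambda_i+\sum_{j=1}^m(|\zeta_j|-\lambda_j)_+. \tag{11}$$

It remains to bound the last sum on $\Omega$. For $|x_k-z_0|\le h_0$ write $e_k=d_k+\varepsilon_k$ with $d_k=S(x_k)-\bar y$. On $\Omega$ we have $|d_k|\le(3M+1)\eta\le\sqrt\eta$ for $n$ large. By Minkowski's inequality,

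$$\mathbb E(|e_k|^p\mid\mathcal F_{k-1})\le\big(g(x_k,S)+\sqrt\eta\big)^p\quad\text{on }\Omega. \tag{12}$$

Fix $j\ge1$ and $(\chi,\tau,\Lambda)$ as in (6), and write $\ell_k=\Lambda w_{jk}$. When $p=2$, Lemma A.1 and $nh_j\ge n^{2/3}$ give $\ell_k\le C(j+1)t_j^{1/2}(nh_j)^{-1/2}\le Cn^{-1/4}$. So for $P$ in a light family,

$$\mathbb E(|\ell_ke_k|^{2+\nu}\mid\mathcal F_{k-1})\le Cn^{-\nu/4}\ell_k^2\quad\text{on }\Omega. \tag{13}$$

Use Lemma A.3(i) and (12) in cases (a) and (b). In case (c) use Lemma A.3(iv), (13) and $n^{-\nu/4}=o(\eta)$. In all cases we obtain on $\Omega$

$$\mathbb E\big(e^{\pm\ell_ke_k-\chi(\ell_ke_k)}\mid\mathcal F_{k-1}\big)\le1\pm\ell_kd_k+\tau\ell_k^p\le e^{\pm\ell_kd_k+\tau\ell_k^p}.$$

Successive conditioning yields $\mathbb E\,\mathbb I_\Omega e^{Z_\pm}\le1$, where

$$Z_\pm=\pm\Lambda\zeta_j-\tau\Lambda^pV_j^p-\sum_k\chi(\ell_ke_k).$$

Now $(|\zeta_j|-\lambda_j)_+$ is the maximum of $\Lambda^{-1}(Z_\pm-t_j)_+$ over at most $2(j+1)^4$ choices of the sign and of $(\chi,\tau,\Lambda)$. Moreover $x_+\le e^x$, $\Lambda^{-1}\le(j+1)V_j$, and $V_j\le C(nh_j)^{-1/q}=Cn^{-r^\star}e^{\sqrt j/q}$. Therefore

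$$\mathbb E\,\mathbb I_\Omega(|\zeta_j|-\lambda_j)_+\le2(j+1)^5V_je^{-t_j}\le C(j+1)^{-2}n^{-r^\star}.$$

Summing over $j$ in (11) proves (9). Taking $i=0$ in (9) and using Lemma A.1 gives (8), since $h_0^{\beta^\star}=(nh_0)^{-1/q}=n^{-r^\star}$.

*Step 2: the size of the thresholds.* By compactness and the continuity of $A$, the bound (7) reduces to the following claim. Along any subsequence with $(\beta_n,\delta_n,\gamma_n)\to(\beta,\delta,\gamma)$, and for any $S\in\mathcal U(\beta_n,\delta_n)$, $g\in\mathcal G_n(\gamma_n)$ and $P\in\mathcal Q$ depending on $n$,

$$\limsup N(\beta_n)\,\mathbb E|\hat S_n-S(z_0)|\le A(\beta,\delta,\gamma). \tag{14}$$

From now on $\sigma$, $L$ and $A$ refer to the limit point. We first prove

$$\mathbb E\,\lambda_i\mathbb I_\Omega\le Ct_i^{1/q}V_i\quad(1\le i\le m),\qquad \limsup\frac{\mathbb E\,\lambda_i\mathbb I_\Omega}{t_i^{1/q}V_i}\le\sigma\quad\text{if }i=i_n\to\infty. \tag{15}$$

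Suppose that a number $\theta>0$ and a pair $(\chi,\tau)\in\mathcal X_i$ satisfy, for all $k$ and all $\Lambda$ allowed in (6), with $\ell_k=\Lambda w_{ik}$,

$$\tau\ell_k^p+\mathbb E\,\mathbb I_\Omega\,\chi(\ell_ke_k)\le c_p\theta^p\ell_k^p. \tag{16}$$

Then (6) gives

$$\mathbb E\,\lambda_i\mathbb I_\Omega\le t_i^{1/q}V_i\ \min_{v\in\Gamma_i}\big(v^{-1}+c_p\theta^pv^{p-1}\big).$$

By (12), condition (16) holds with a fixed large $\theta$. In cases (a) and (b) one takes $a=2$ for this and uses Lemmas A.2(i) and A.3(ii). The choice $v=1$ then proves the first half of (15).

The function of $v$ above equals $\theta$ at $v=q/\theta$, and the grids $\Gamma_i$ approach every positive number as $i\to\infty$. For the second half it is thus enough to check (16), for $n$ large, with any fixed $\theta>\sigma$. Note that for fixed $a>1$ there are $a_n\in1+\Gamma_i$ with $a_n\ge a$ and $a_n\to a$. The corresponding pairs satisfy $\chi_{a_n}\le\chi_a$ and $\tau\to ac_pg^{\star p}$.

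In case (a), take a supporting line of $\Phi_p$ at $\gamma^p/g^{\star p}$ and raise it slightly. By Lemma A.2(i) this gives $a>1$ and $b\ge0$ with $a+bs\ge\varphi_p(s)$ for all $s$ and $ag^{\star p}+b\gamma^p<\theta^p$. By Lemma A.3(ii) and (12), the left side of (16) is at most $c_p(ag^{\star p}+b\gamma^p+o(1))\ell_k^p$.

In case (b), take $a\in\,]1,2[$ with $ag^{\star2}+(2-a)\gamma^2<\theta^2$. By Lemma A.3(iii), (12) and (13), the left side is at most $c_2(ag^{\star2}+(2-a)\gamma^2+o(1))\ell_k^2$.

In case (c), it is at most $\big(\eta+(\gamma_n+\sqrt\eta)^2/2\big)\ell_k^2=c_2(2\gamma^2+o(1))\ell_k^2$. This proves (15).

*Step 3: the choice of $i$.* Write $N=N(\beta_n)$. For a fixed $\kappa>0$ put $h=\kappa(\ln n/n)^{1/(q\beta_n+1)}$, so that

$$Nh^{\beta_n}\to\kappa^\beta,\qquad N(nh)^{-1/q}=(\kappa\ln n)^{-1/q},\qquad \frac{\ln(h_0/h)}{\ln n}\to q\big(r^\star-r(\beta)\big). \tag{17}$$

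Let $i$ be the smallest index with $h_i\le h$. It exists for $n$ large, because $h_m<e\,n^{-1/(q+1)}$ and $\beta_n\ge\beta_\star>1$. Either $i=0$ or $h_i>h/e$. Since $Nn^{-r^\star}\to0$, we get $NV_i\to0$ in both situations. Only the first and third terms of (9) remain.

Suppose $\beta=\beta^\star$. If $i=0$ then $\lambda_i=0$. If $i\ge1$ then $\sqrt i\le1+\ln(h_0/h)$, so $t_i=o(\ln n)$. Thus $N\,\mathbb E\lambda_i\mathbb I_\Omega\to0$ by (15) and (17). Lemma A.1 gives $\limsup N\max_{j\ge i}|B_j|\le L\kappa^\beta$. As $\kappa$ is arbitrary, (14) holds with $A=0$.

Suppose $\beta<\beta^\star$, and take $\kappa=\kappa_0$. Then $i\to\infty$, $h_i/h\to1$, $\alpha_i\to\beta$ and $t_i/\ln n\to r^\star-r(\beta)$. From (15), Lemma A.1, (17) and (5),

$$\limsup N\,\mathbb E\lambda_i\mathbb I_\Omega\le\sigma\Big(\frac{r^\star-r(\beta)}{\kappa_0}\Big)^{1/q}\frac{J(\beta)^{1/p}}{I(\beta)}=A\,\frac{J(\beta)}{I(\beta)}.$$

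For the indices with $h_j\le\eta h$, Lemma A.1 gives $N|B_j|\to0$ uniformly. For those with $\eta h<h_j\le h$, we have $\alpha_j\to\beta$ uniformly. Hence

$$\limsup N\max_{j\ge i}|B_j|\le\frac{L\kappa_0^\beta}{I(\beta)}\int|u|^\beta K_\beta(u)\,du=A\Big(1-\frac{J(\beta)}{I(\beta)}\Big).$$

The two bounds add up to $A$, which proves (14). $\square$

## 4 Lower bound

We now show that the constant (4) cannot be lowered at any single value of $(\beta,\delta,\gamma)$ without losing a power of $n$ at the function $S=0$.

**Theorem 4.1** *Consider one of the cases (a), (b), (c). Let $\tilde S_n$ be estimators such that*

$$\sup_{g}\ \sup_{P\in\mathcal P}\ \mathbb E_{0,g,P}|\tilde S_n|\le n^{-r^\star+o(1)}, \tag{18}$$

*where $g$ runs over the constants in $[g_\star,g^\star]$. Then for all $\beta\in[\beta_\star,\beta^\star[$, $\delta>0$ and $\gamma\in[g_\star,g^\star]$,*

$$\liminf_{n\to\infty}N(\beta)\,R_n(\tilde S_n;\beta,\delta,\gamma,\mathcal Q)\ge A(\beta,\delta,\gamma).$$

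*This remains true if the risk is restricted to $g\equiv\gamma$, and if only laws with independent $\xi_k$ are used in (18) and in the risk.*

By (8), the estimator $\hat S_n$ satisfies (18). Its normalized risk therefore converges to $A(\beta,\delta,\gamma)$.

PROOF: Write $r=r(\beta)$ and $f_0(u)=(1-|u|^\beta)_+$. Convolve $u\mapsto f_0((|u|-\epsilon)_+)$ with a $C^\infty$ probability density supported in $[-\epsilon,\epsilon]$. The result $f$ is smooth, has compact support and satisfies $f_0\le f\le1$. Moreover $\int f^q\to J(\beta)$ as $\epsilon\to0$.

Fix $\rho\in\,]0,1[$. Choose $\epsilon$ small and $\theta<\sigma$ close to $\sigma$, so that

$$d:=\rho^{1+q\beta}(r^\star-r)\Big(\frac\sigma\theta\Big)^q\frac{\int f^q}{J(\beta)}<r^\star-r.$$

Put

$$h=\rho\kappa_0\Big(\frac{\ln n}n\Big)^{1/(q\beta+1)},\qquad \Delta_n=Lh^\beta=\frac{\rho^\beta A}{N(\beta)},\qquad S_1(x)=\Delta_nf\Big(\frac{x-z_0}h\Big).$$

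Then $S_1(z_0)=\Delta_n$ and $|S_1(x)-S_1(z_0)|\le L|x-z_0|^\beta$ for all $x$, which implies (3) at every bandwidth. Also $\sup|S_1'|=O(h^{\beta-1})\to0$. Thus $S_1\in\mathcal U(\beta,\delta)$ for $n$ large.

For each $k$ apply Lemma A.4 with $\Delta=S_1(x_k)$, and let $y_k$ be the resulting variable $Y$. Let $\mathbb P_0$ and $\mathbb P_1$ be the products of the measures $Q_0$ and $Q_1$ respectively. Under $\mathbb P_0$ the data follow (1) with $S=0$, a constant scale and independent noise with law in $\mathcal P$. Under $\mathbb P_1$ they follow (1) with $S=S_1$, $g\equiv\gamma$ and independent noise with law in $\mathcal Q$.

Let $Z_n=\ln(d\mathbb P_1/d\mathbb P_0)$. By a Riemann sum and (5),

$$\mathbb E_1Z_n\le\theta^{-q}\sum_kS_1(x_k)^q=(1+o(1))\,\theta^{-q}\,nh\Delta_n^q\int f^q=(d+o(1))\ln n.$$

In the same way $\operatorname{Var}_1Z_n=O(\ln n)$. Fix $d'\in\,]d,r^\star-r[$. Chebyshev's inequality gives $\mathbb P_1(Z_n>d'\ln n)\to0$.

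Consider the event $E=\{\tilde S_n>(1-\rho)\Delta_n\}$. By (18) and Markov's inequality, $\mathbb P_0(E)\le n^{-(r^\star-r)+o(1)}$. Consequently

$$\mathbb P_1(E)\le\mathbb P_1(Z_n>d'\ln n)+n^{d'}\mathbb P_0(E)\to0.$$

Outside $E$ we have $|\tilde S_n-S_1(z_0)|\ge\rho\Delta_n$. Hence

$$\liminf_{n\to\infty} N(\beta)\,\mathbb E_1|\tilde S_n-S_1(z_0)|\ge\rho^{1+\beta}A,$$

and it remains to let $\rho\to1$. $\square$

The two theorems also determine the minimax value of the risk of [4], taken in the worst case over the scale and the noise law. Here no restriction is placed on the estimators. Let $\omega\ge0$ be nondecreasing with $\omega(0+)=0$. Let $\mathcal G_\omega$ be the set of scales with values in $[g_\star,g^\star]$ such that $|g(x,S)-g(z_0,S)|\le\omega(|x-z_0|)$. Put

$$\mathcal R_{\delta,n}(\tilde S)=\sup_{P\in\mathcal P}\ \sup_{g\in\mathcal G_\omega}\ \sup_{\beta\in[\beta_\star,\beta^\star]}\ \sup_{S\in\mathcal U(\beta,\delta)}\frac{N(\beta)}{g(z_0,S)}\,\mathbb E_{S,g,P}|\tilde S-S(z_0)|.$$

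**Corollary 4.2** *In cases (a) and (c), for every $\delta>0$,*

$$\lim_{n\to\infty}\ \inf_{\tilde S}\mathcal R_{\delta,n}(\tilde S)=\lim_{n\to\infty}\mathcal R_{\delta,n}(\hat S_n)=\frac1{g_\star}\max_{\beta_\star\le\beta\le\beta^\star}A(\beta,\delta,g_\star),$$

*where the infimum is over all estimators.*

PROOF: Given $g\in\mathcal G_\omega$ and $S$, the function $g(\cdot,S)$ defines an element of $\mathcal G_n(\gamma)$ with $\gamma=\min\{g^\star,\,g(z_0,S)+\omega(\eta)\}$. The ratio $\gamma/g(z_0,S)$ tends to 1 uniformly. So (7) gives

$$\limsup_{n\to\infty}\mathcal R_{\delta,n}(\hat S_n)\le\max_{\beta,\gamma}A(\beta,\delta,\gamma)/\gamma.$$

Since $\Phi_p$ is concave and nonnegative, $\sigma(\gamma)/\gamma$ is nonincreasing. As $A$ is proportional to $\sigma^{qr(\beta)}$ and $qr(\beta)<1$, the maximum is reached at $\gamma=g_\star$.

Now take $\tilde S_n$ within $1/n$ of the infimum. Then $\mathcal R_{\delta,n}(\tilde S_n)$ is bounded, which implies (18). Theorem 4.1 with $g\equiv g_\star$ gives the reverse inequality. $\square$

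**Remark 4.3** Let $p=2$ and $M=1/\delta$, and let $g$ be any scale with values in $[g_\star,g^\star]$. Theorem 3.1 with $\gamma=g^\star$ bounds the upper limit of the risk used in [4] by $g_\star^{-1}\max_\beta A(\beta,\delta,g^\star)$, even uniformly over $\mathcal P_2$. This bound is $O(\delta^{1/(2\beta^\star+1)})$ as $\delta\to0$. For our estimator, the positive constant in Theorem 3.1 of [4] is therefore replaced by zero.

It follows that the lower bound $1/\sqrt\pi$ stated in Theorem 4.1 of [4] cannot hold for small $\delta$. Lemma A.2 of that paper checks (3) at one bandwidth, whereas the class requires it at all bandwidths. These comments concern the first HAL version of [4].

**Remark 4.4** In cases (a) and (b), the least favourable errors are independent but not identically distributed. We do not claim that the constants remain optimal if the $\xi_k$ are known to be identically distributed. Likewise, Theorem 3.1 applies to the ordinary Hölder balls contained in $\mathcal U(\beta,\delta)$, but we do not claim sharpness on those balls.

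## A Appendix

**Lemma A.1** *The functions $I$ and $J$ are continuous and positive on $[1,\beta^\star]$. As $n\to\infty$, uniformly in $j\le m$, in $\beta$ and $\delta$, and in $S\in\mathcal U(\beta,\delta)$,*

$$\max_kw_{jk}\le\frac C{nh_j},\qquad V_j=(1+o(1))\,(nh_j)^{-1/q}\,\frac{J(\alpha_j)^{1/p}}{I(\alpha_j)},$$

$$|B_j|\le(1+o(1))\,\frac{Lh_j^\beta}{I(\alpha_j)}\int|u|^\beta K_{\alpha_j}(u)\,du+\frac Cn\le(1+o(1))\,Lh_j^\beta+\frac Cn.$$

PROOF: The first assertion is clear. Write $h=h_j$, $K=K_{\alpha_j}$ and $u_k=(x_k-z_0)/h$. If $F$ is supported in $[-1,1]$ and has total variation $\operatorname{TV}(F)$, then

$$\Big|\frac1{nh}\sum_kF(u_k)-\int F\Big|\le\frac{\operatorname{TV}(F)}{nh}.$$

The functions $K$ and $K^p$ have total variation 2, and $\int K^p=J(\alpha_j)$ because $p(q-1)=q$. Since $nh\ge n^{q/(q+1)}$, the statements on $w_{jk}$ and $V_j$ follow.

For the bias take $F(u)=K(u)(S(z_0+hu)-S(z_0))$. Its total variation is at most $4Mh$, so the discretization error is at most $4M/n$. As $K$ is even and nonincreasing on $[0,1]$, we can write $K(u)=\int_0^1\mathbb I_{\{|u|\le v\}}\,\mu(dv)$ with a positive measure $\mu$. Condition (3) at the bandwidths $hv$ gives

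$$\Big|\int F\Big|\le\delta h^\beta\int_0^1v^{\beta+1}\mu(dv)=Lh^\beta\int|u|^\beta K(u)\,du.$$

Dividing by $(nh)^{-1}\sum_kK(u_k)=(1+o(1))I(\alpha_j)$ ends the proof. $\square$

**Lemma A.2**

*(i) For each $a>1$ there is $b\ge0$ with $a+bs\ge\varphi_p(s)$ for all $s\ge0$. The function $\Phi_p$ is finite and at least 1. At each $s_0>0$ it is continuous and has a supporting line $a+bs$ with $a\ge1$ and $b\ge0$.*

*(ii) One has $\Phi_2=\varphi_2$, and $1+s<\varphi_2(s)<2=\varphi_2(1)$ for $0<s<1$.*

PROOF: Taylor's formula for $D$ at 1 gives

$$\frac1{\varphi_2(s)}=\int_0^1\frac{1-t}{1-t+ts}\,dt,$$

and for $p<2$ we have $\varphi_p(s)=|1-s|^{2-p}\varphi_2(s)^{p-1}$. So $\varphi_p$ is continuous and $\varphi_p(0)=1$. By its definition, $\varphi_p(s)=o(s)$ as $s\to\infty$. This proves the first claim and the finiteness of $\Phi_p$. A nonnegative concave function on $[0,\infty[$ is nondecreasing, and the rest of (i) follows.

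By the Cauchy–Schwarz inequality,

$$\varphi_2(s)=\min\Big\{\int_0^1(1-t)(1-t+ts)\,\psi(t)^2\,dt\ :\ \int_0^1(1-t)\psi(t)\,dt=1\Big\}.$$

Thus $\varphi_2$ is a minimum of affine functions, hence concave. The first display shows that it is strictly increasing, with $\varphi_2(1)=2$ and $\varphi_2'(1)=2/3$. It therefore differs from its chord $1+s$ on $[0,1]$, and by concavity it lies strictly above that chord on $]0,1[$. $\square$

**Lemma A.3** *Let $a>1$ and $0<\nu\le1$. For all real $x$ one has $1+x+ac_p|x|^p>0$, and:*

*(i) $e^{\pm x-\chi_a(x)}\le1\pm x+ac_p|x|^p$;*

*(ii) if $b\ge0$ and $a+bs\ge\varphi_p(s)$ for all $s\ge0$, then $\chi_a(x)\le bc_p|x|^p$;*

*(iii) if $p=2$ and $a<2$, then $\chi_a(x)\le(2-a)c_2x^2+C_a|x|^{2+\nu}$;*

*(iv) $e^{x-x^2/2}\le1+x+C|x|^{2+\nu}$.*

PROOF: Young's inequality can be written $XY\le c_pX^p+Y^q$ for $X,Y\ge0$. With $X=|x|$ and $Y=1$ it gives the positivity. Then (i) follows from the definition of $\chi_a$.

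For (ii), put $s=\exp(x-bc_p|x|^p)$. Since $|s-1|=\varphi_p(s)^{1/p}D(s)^{1/q}$, Young's inequality gives

$$(s-1)x\le c_p\varphi_p(s)|x|^p+D(s)\le c_p(a+bs)|x|^p+s\big(x-bc_p|x|^p\big)-s+1.$$

This simplifies to $s\le1+x+ac_p|x|^p$. Taking logarithms, for $x$ and for $-x$, proves (ii).

When $p=2$, we have $x-\ln(1+x+ax^2/4)=(2-a)x^2/4+O(|x|^3)$ on $[-1,1]$. This proves (iii) on that interval. Outside it, use (ii) and Lemma A.2(i). Finally $e^{x-x^2/2}=1+x+O(|x|^3)$ on $[-1,1]$, and $e^{x-x^2/2}\le e^{1/2}$ everywhere, which gives (iv). $\square$

**Lemma A.4** *Let $\gamma\in[g_\star,g^\star]$ and $0<\theta<\sigma(\gamma)$. There is a constant $C$ such that, for all sufficiently small $\Delta\ge0$, one can find probability measures $Q_1\ll Q_0$ on some space and a random variable $Y$ on it with the following properties.*

*(i) Under $Q_0$, in cases (a) and (b), $Y$ is centred and $\mathbb E_0|Y|^p\le g^{\star p}$. In case (c), $Y\sim\mathcal N(0,\gamma^2)$.*

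*(ii) Under $Q_1$, in case (a), $Y$ has mean $\Delta$ and $\mathbb E_1|Y-\Delta|^p\le\gamma^p$. In cases (b) and (c), $Y\sim\mathcal N(\Delta,\gamma^2)$.*

*(iii) The variable $Z=\ln(dQ_1/dQ_0)$ satisfies $\mathbb E_1Z\le(\Delta/\theta)^q$ and $\operatorname{Var}_1Z\le C\Delta^q$.*

PROOF: For $\Delta=0$ take $Q_0=Q_1$, with $Y=0$ in case (a) and $Y\sim\mathcal N(0,\gamma^2)$ otherwise. Let now $\Delta>0$.

*Case (a).* The value $\Phi_p(s_0)$ is the supremum of the finite convex combinations of values $\varphi_p(s_i)$ whose arguments have barycentre $s_0$. Take a nearly optimal combination at $s_0=\gamma^p/g^{\star p}$. Multiply its weights by a number slightly below $g^{\star p}$, and move the $s_i$ slightly if necessary. We obtain $u_i>0$ and $s_i\in\,]0,\infty[\,\setminus\{1\}$, $i=1,\dots,l$, independent of $\Delta$, such that

$$\sum u_i<g^{\star p},\qquad \sum u_is_i<\gamma^p,\qquad \theta_1^p:=\sum u_i\varphi_p(s_i)>\theta^p. \tag{19}$$

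Put

$$\pi_i=\frac{u_i\varphi_p(s_i)}{\theta_1^p},\qquad \mu_i=\frac{\pi_i}{D(s_i)}\Big(\frac\Delta{\theta_1}\Big)^q,\qquad v_i=\operatorname{sign}(s_i-1)\Big(\frac{u_i}{\mu_i}\Big)^{1/p}.$$

On $\{0,1,\dots,l\}$, let $Q_0$ and $Q_1$ give the masses $\mu_i$ and $s_i\mu_i$ to each $i\ge1$, and the remaining mass to 0. Let $X(0)=0$, $X(i)=v_i$ and $Y=X-\mathbb E_0X$. Since

$$\mu_iv_i(s_i-1)=\big(\mu_iD(s_i)\big)^{1/q}\big(u_i\varphi_p(s_i)\big)^{1/p}=\pi_i\Delta$$

and $\sum\pi_i=1$, we have $\mathbb E_1Y=\Delta$. The same identity shows that $\mathbb E_0X$ and $\mathbb E_1X$ are $O(\Delta)$. Also $\mathbb E_0|X|^p=\sum u_i$ and $\mathbb E_1|X|^p=\sum u_is_i$. Minkowski's inequality and the strict inequalities in (19) give (i) and (ii) for small $\Delta$. Finally

$$\mathbb E_1Z=\sum\mu_is_i\ln s_i+\Big(1-\sum\mu_is_i\Big)\ln\frac{1-\sum\mu_is_i}{1-\sum\mu_i}=\sum\mu_iD(s_i)+O(\Delta^{2q}).$$

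The last sum equals $(\Delta/\theta_1)^q$, and $\mathbb E_1Z^2=O(\Delta^q)$. As $\theta_1>\theta$, this proves (iii).

*Case (c), and case (b) with $\gamma=g^\star$.* Take $Y$ to be the identity on $\mathbb R$, $Q_0=\mathcal N(0,\gamma^2)$ and $Q_1=\mathcal N(\Delta,\gamma^2)$. Then $\mathbb E_1Z=\Delta^2/(2\gamma^2)=(\Delta/\sigma)^2$ and $\operatorname{Var}_1Z=\Delta^2/\gamma^2$.

*Case (b) with $\gamma<g^\star$.* Keep this $Y$ and $Q_1$. Choose $u\in\,]0,g^{\star2}-\gamma^2[$ with $u+2\gamma^2>\theta^2$, and put

$$\Delta'=\frac{u\Delta}{u+2\gamma^2},\qquad \mu=\frac{\Delta'^2}u.$$

Let $Q_0$ be $(1-\mu)\,\mathcal N(\Delta',\gamma^2)$ plus an atom of mass $\mu$ at $-(1-\mu)\Delta'/\mu$. This law is centred. Its second moment is at most $\gamma^2+\Delta'^2+u$, which is below $g^{\star2}$ for small $\Delta$. Moreover

$$\mathbb E_1Z=-\ln(1-\mu)+\frac{(\Delta-\Delta')^2}{2\gamma^2}=\frac{\Delta^2}{u+2\gamma^2}+O(\Delta^4),\qquad \operatorname{Var}_1Z=\frac{(\Delta-\Delta')^2}{\gamma^2},$$

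and (iii) follows. $\square$
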